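\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Proof of Stake without standing stake:\\ the least inflation for Sybil resistance under recallable on-chain lending}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proof of Stake (PoS) networks compete with on-chain lending for their own token, and the accepted remedy is to inflate at a rate comparable to the lending rate.
We show that, for the purpose of Sybil resistance and with enough participation, almost none of this inflation is necessary.
We study all protocols that elect voting weights by calling deposits from pseudonymous accounts over at most $L$ rounds and that reimburse the interest forgone.
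The ledger is synchronous, the supply is known, and loans earn $r\le 1/10$ per round and can be recalled within a round.
Holders of at least a fraction $h$ of the supply follow the protocol, and a Byzantine adversary must be kept below a fraction $\theta\in\{1/2,1/3,\dots\}$ of the weight.
We determine the least worst-case expected issuance per election, up to a factor that depends only on the adversary's share of the supply.
There is a phase transition at $h=1-\theta$.
At or below it, the answer is $\Theta(r)$ for every $L$.
Above it, as $r\to0$, the answer is $\Theta(r^L)$ for fixed $L$ and $\Theta(re^{-\lambda/(er)})$ for the best $L$, where $\lambda=\ln\frac{h}{1-\theta}$.
In the protocol that attains these rates, holders declare their wealth, keep it lent, and answer escalating margin calls.
Truthful declaration is optimal for price-taking holders who cannot borrow and are not extremely risk averse.
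The lower bound covers randomized protocols that treat each account differently.
Our results concern the allocation of voting weight, and do not address slashing or bribery.
\end{abstract}

\section{Introduction}
Proof of Stake (PoS) resists Sybil attacks by giving each participant a vote proportional to the tokens that it sets aside.
On a chain with smart contracts, those tokens could be lent instead.
Chitra \cite{chitra} observed that a lending contract can therefore drain a network's stake without anyone misbehaving.
He concluded that block rewards must keep pace with lending yields and that deflationary PoS is unlikely to survive.
Later work has studied staking derivatives \cite{ce}, equilibrium staking levels \cite{jrs}, minimum viable issuance \cite{mvi}, and the reserve needed to fund a security target \cite{ps}.
In these models, a vote requires a token that is committed for as long as the vote counts.
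If an adversary may own a fraction $\alpha$ of the supply, honest holders must then commit an amount of order $\alpha$.
When this costs them a lending rate $r$, they must be paid an amount of order $\alpha r$ in every round.

In this paper, we ask how much of that payment is necessary when the designer chooses the procedure for counting stake as well as the rewards.
We answer the question up to a constant factor, assuming that loans can be recalled.
For the usual Byzantine threshold of one third, if more than two thirds of the supply follows the protocol, the necessary inflation is \emph{exponentially small in $1/r$}, though it is never zero.
Nearly every token can then be on loan nearly all of the time, while its owner keeps a full vote.

\subsection*{From Locked Stake to Callable Stake}
Our starting point is the following thought experiment.
\begin{quote}
Let every holder declare its wealth and leave its tokens on loan. The total supply is public. If most of it belongs to truthful holders, how large a lie can go unnoticed?
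\end{quote}
A lie large enough to capture the vote makes the declarations add up to more than the supply.
The protocol then knows that someone is lying, but it does not know who.
It could find out by asking everyone to deposit what they declared.
However, honest holders must be paid for recalling their loans, and the adversary could force this payment in every election.
A bond makes the liars pay for the audit, but the bond also forgoes interest.
We therefore back the bond with a smaller bond, and that one with a smaller one still.
The result is a ladder of margin calls in which the forfeits at one level finance the next, and which is rarely climbed unless the declarations are too large.

Our main result is that this ladder is optimal up to a constant factor.
Suppose that at least a fraction $h$ of the supply follows the protocol, that the adversary owns at most a fraction $\alpha$, and that its voting weight must stay below $\theta$.
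For elections of at most $L$ rounds, define
\begin{equation}\label{eq:eps}
\rho=\frac{r}{1+r},\qquad
\lambda=\ln\frac{h}{1-\theta},\qquad
m=(L-1)\wedge\left\lfloor\frac{\lambda\vee0}{e\rho}\right\rfloor,\qquad
\eps=\rho\left(\frac{m\rho}{\lambda}\right)^{m},
\end{equation}
where $\eps=\rho$ if $m=0$.
Under the assumptions of \S\ref{sec:ass}, and when $1/\theta$ is an integer, Claims \ref{cl:upper} and \ref{cl:lower} show that among secure protocols that reimburse forgone interest,
\begin{equation}\label{eq:main}
\frac{\alpha\,\eps}{3000}\;\le\;\text{least worst-case expected inflation per election}\;\le\;8\eps .
\end{equation}
This holds uniformly in $r$, $L$ and $h$.
We also show that the ladder gives price-taking holders no reason to lie, provided that they cannot borrow and are not extremely risk averse (Claim \ref{cl:ic}).
Finally, a variant tolerates a large dormant supply if active participation shrinks slowly (Claim \ref{cl:dormant}).

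Several ingredients have precedents.
Douceur \cite{douceur} showed that resource challenges must be simultaneous in order to limit Sybils.
The closest work that we know of is the resource-competitive defense of Gupta, Saia and Young \cite{gsy}.
There, honest spending is $O(\sqrt{TJ}+J)$ when the adversary spends at rate $T$ and honest identities join at rate $J$.
With complete turnover between elections, which we allow, the term $J$ alone amounts to one full challenge per participant, or a cost of order $r$.
We go below this by using two features of tokens: their total is known, and deposits can be forfeited.
Maleki et al.\ \cite{maleki} obtain costs linear in time for stake that must be held in every window, which is the requirement that we drop.
Ouroboros \cite{ouroboros} and Algorand \cite{algorand} read weights from balances at a snapshot, which corresponds to our case $L=1$.

Deterring an overstated budget by a bond, or by an occasional demand for full payment, is a known device in auction theory \cite{chegale,borgs}.
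Using conflicting claims to trigger a penalty goes back at least to Glazer and Ma \cite{glazerma}, and escalating dispute bonds appear in Augur \cite{augur}.
Our geometric margins and calling probabilities follow the indifference arguments for bluffing over several betting rounds in poker \cite{poker}.
To our knowledge, the use of such a ladder to count stake, its analysis against Byzantine behavior, and the matching lower bound are new.

Notation is collected in Appendix \ref{app:notation}, and all proofs are in the appendices that follow it.

\section{Protocol Assumptions}\label{sec:ass}
The following assumptions hold throughout, except that \S\ref{sec:dormant} relaxes Assumption \ref{as:part}.
All amounts are fractions of the token supply at the start of the current election.

\begin{assumption}[Ledger and Time]
Time passes in synchronous rounds on a public ledger that does not censor transactions. The protocol has access to unbiased coins that cannot be predicted.
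\end{assumption}
In a deployment, this ledger would be maintained by the winners of the previous election. We treat it as ideal.

\begin{assumption}[Identity]
Accounts are free, and the protocol cannot see who operates them. The only evidence that an account has tokens is a deposit.
\end{assumption}
In particular, the protocol does not trust the books of any lending contract, since the adversary can deploy contracts of its own.
Tokens left idle so that a snapshot can see them forgo interest, so we regard them as a deposit.

\begin{assumption}[Recallable Lending]\label{as:lend}
Lent tokens earn $r\in(0,1/10]$ per round. Each participant has a wealth that is fixed during an election, and it can deliver any part of this wealth in answer to a call. Its deposits, including forfeited ones, never exceed its wealth. Total wealth is at most the known supply, $1$.
\end{assumption}
This is the accounting of the two-state model in \cite{chitra}, where portfolios sum to the supply and tokens move freely between staking and lending.
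A round should be read as the time needed to recall a loan.
Tokens that a lender cannot recall do not count toward its wealth, and tokens that the adversary can borrow and keep count toward the adversary's.
For our positive results, $r$ may be any upper bound on the lending rate, such as the top of the lending curve.

\begin{assumption}[Participation]\label{as:part}
Compliant holders, who follow the protocol, have total wealth at least $h$. The adversary has wealth at most $\alpha>0$, and any other tokens are dormant. Consensus tolerates adversarial weight below $\theta\le1/2$. We have $h+\alpha\le1$ and $\alpha<\theta(\alpha+h)$.
\end{assumption}
The last inequality says that ordinary PoS would be secure if every compliant holder staked everything.
Note that $\lambda\le\ln2$.

\begin{assumption}[No Other Payments]
There are no transaction fees, operating costs or bribes.
\end{assumption}
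This isolates the cost that lending imposes on the network. Our protocol includes an optional reward that can be used to cover operating costs.

\section{Model}
\subsection{PoS Model}
An \emph{election} is a randomized algorithm run by the protocol, together with a program that a holder runs with its wealth as input.
It proceeds as follows.
\begin{itemize}
\item Accounts are opened, and each declares a \emph{size}. A compliant holder opens one account and declares its wealth $W_i$.
\item In round $j=1,2,\dots$, the protocol publishes a call $y_{ij}$ for each open account $i$, between zero and the account's size. The account either brings its deposit to $y_{ij}$ and leaves it for the round, or it \emph{defaults}. A defaulting account is closed, and the protocol keeps its previous deposit $y_{i,j-1}$, where $y_{i0}=0$.
\item After some round $\tau\le L$, the protocol stops. It assigns nonnegative weights that sum to one and makes a nonnegative payment to each account.
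\end{itemize}
Arbitrary messages may be exchanged between calls, and every decision may depend on the whole history.
Sampling, account-specific margins and interactive challenges are therefore all allowed.
The \emph{net issuance} $N$ is the total paid out minus the total of the deposits held, so that the election multiplies the supply by $1+N$.

An \emph{environment} consists of finitely many compliant holders and an adversary with a given wealth and strategy, subject to Assumptions \ref{as:lend} and \ref{as:part}.
An election has \emph{error} at most $\delta$ if, in every environment, the adversary's accounts receive total weight below $\theta$ with probability at least $1-\delta$.
Its \emph{cost} is the supremum of $\Expect[N]$ over environments.

\subsection{Lending Model}
Let $I_{ij}$ be the compound interest that account $i$ has forgone by the end of round $j$, and call $B_{ij}=y_{ij}+I_{ij}$ its \emph{exposure}.
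Then $I_{i0}=B_{i0}=0$ and
\begin{equation}\label{eq:exposure}
I_{ij}-I_{i,j-1}=r\,(y_{ij}+I_{i,j-1})=\rho B_{ij}.
\end{equation}
A holder who is paid $B_{i\tau}$ ends exactly as well off as if it had only lent.
We call an election \emph{voluntary} if every account that has followed the program is paid at least $B_{i\tau}$, in every execution.
This makes participation acceptable at any level of risk aversion.
We call it \emph{voluntary on average} if every such account is paid at least $y_{i\tau}$ and, in every environment, each compliant holder's expected payment is at least $\Expect[B_{i\tau}]$.
This weaker notion allows lottery rewards.

The simplest example is the \emph{snapshot}.
It calls every account for its full size, pays $1+r$ per token deposited, and assigns weight in proportion to deposits.
It is voluntary, has error zero, and costs at most $r$.

\subsection{State Transition}\label{sec:ladder}
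We now define the \emph{ladder}, for $m\ge1$.
Put $\Gamma=e^{\lambda}\in(1,2]$ and $g=\lambda/(m\rho)\ge e$, and choose a reward $\eta\in[0,g^{-m}/10]$.
For $j=1,\dots,m+1$, let
\begin{equation}\label{eq:ladder}
b_j=b_1g^{j-1},\qquad f_j=\eta+\rho\sum_{k\le j}b_k,\qquad d_j=b_j-f_j,
\end{equation}
where $b_1$ is chosen so that $d_{m+1}=1$.
Per unit of declared size, $d_j$ is the deposit in round $j$, and $f_j$ is the return paid on top of it if the election ends there.
The calling probabilities are
\[
p_1=\frac{3f_1}{b_1},\qquad p_j=p:=\rho+\frac1g\quad(j\ge2).
\]
The election runs the following loop.
\begin{itemize}
\item For $j=1,\dots,m+1$:
\begin{itemize}
\item Call each open account for $d_j$ times its size. Let $C_j$ be the total size of the accounts that pay.
\item If $j=m+1$, stop.
\item If $C_j\ge\Gamma$, continue. If $C_j<\Gamma$, continue with probability $p_j$ and otherwise stop.
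\end{itemize}
\item Pay each open account $b_\tau$ times its size, and give it weight proportional to its size. Burn the forfeited deposits.
\end{itemize}
Stopping after round $j$ gives net issuance
\begin{equation}\label{eq:N}
N_j=C_jf_j-\sum_{1\le k<j}(C_k-C_{k+1})\,d_k .
\end{equation}
We also use a deterministic version.
The \emph{budgeted ladder with unit $u$} makes the same calls and payments.
It stops after the first round with $C_j<\Gamma u$ and $N_j\le3\Gamma f_1u$, and after round $m+1$ in any case.

\section{Formal Properties}
We first show that the ladder is secure and cheap, however the other participants behave.

\begin{claim}[Upper bound]\label{cl:upper}
There is a voluntary election with at most $L$ rounds, error zero, and cost at most $8\eps$.
It is the snapshot if $m=0$ and the ladder with $\eta=0$ if $m\ge1$.
More precisely, let $m\ge1$ and $\eta\in[0,g^{-m}/10]$. For arbitrary behavior subject to Assumption \ref{as:lend}:
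\begin{enumerate}
\item[(a)] The ladder is voluntary and gives each compliant holder weight greater than $W_i/\Gamma$.
\item[(b)] The ladder satisfies $\Expect[N]\le8\eps+6\eta$.
\item[(c)] The budgeted ladder with unit $1$ satisfies (a), and $N\le8\eps+6\eta$ in every execution.
\end{enumerate}
\end{claim}

The first call is for at most a fraction $\frac54g^{-m}$ of a holder's wealth.
If the declarations total less than $\Gamma$ and $\eta=0$, then $p_1=3\rho$ and $p<1/2$, so the election lasts at most $1+6\rho$ rounds on average.
The next claim shows that no other way of counting stake is substantially cheaper.

\begin{claim}[Lower bound]\label{cl:lower}
Suppose that $1/\theta$ is an integer. Every voluntary election with at most $L$ rounds and error at most $\theta/2$ has cost greater than $\alpha\eps/3000$.
The same holds for elections that are voluntary on average, with $\rho$ replaced by $\rho/4$ in the definitions of $m$ and $\eps$.
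\end{claim}

The adversary in the proof declares just enough fictitious wealth that the protocol cannot safely stop early.
It then abandons its accounts at random, at a rate for which the forfeits never exceed the new interest in expectation.
By the time the calls become large, the fictitious wealth is gone, and the protocol has no way to recover its first expenses.

Together, the two claims give \eqref{eq:main}. There are three regimes.
\begin{itemize}
\item If $h\le1-\theta$, then $\eps=\rho$ for every $L$. A dangerous lie fits within the supply, and extra rounds save at most a constant factor over the snapshot.
\item If $h>1-\theta$ and $1\le L-1\le\lambda/(e\rho)$, then $\eps=\big(\frac{L-1}{\lambda}\big)^{L-1}\rho^L$. Each extra round contributes another power of the lending rate.
\item If $h>1-\theta$ and $L-1\ge\lambda/(e\rho)$, then $\rho e^{-\lambda/(e\rho)}\le\eps\le e\rho e^{-\lambda/(e\rho)}$. Since $1/\rho=1/r+1$, this is $\Theta(re^{-\lambda/(er)})$, however large $L$ is.
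\end{itemize}

\paragraph{Agent-level Behavior}
Rational holders might overstate their wealth in order to collect more interest and rewards.
Claim \ref{cl:upper}(b) already limits this: if everyone else complies, no coalition can extract more than $8\eps+6\eta$ in expectation.
For small holders, the random calls give exact incentives.
Call a holder a \emph{price taker} if it treats the first round with $C_j<\Gamma$, about which it may hold any beliefs, as unaffected by its own actions.

\begin{claim}[Incentives]\label{cl:ic}
Consider a price taker in the ladder who has wealth $W$, cannot borrow, and lends at a rate $\gamma\in[0,r]$.
Suppose that it maximizes the expectation of an increasing, concave, differentiable function $\phi$ of the present value of its wealth, where
\[
\phi'(W)\le\tfrac98\,\phi'\big((1+\eta+2\rho)W\big).
\]
Then declaring $W$ and meeting every call is optimal among all strategies, including those that open many accounts and default adaptively.
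\end{claim}

The condition holds for risk-neutral holders and for constant relative risk aversion up to $1/(9\eta+18\rho)$.
The protocol does not need to know a holder's preferences.
We make no such claim for the budgeted ladder.

\subsection{Deflationary Monetary Policy}
Let $S_t$ be the supply after $t$ elections.
Suppose that the environment may change arbitrarily between elections, so that tokens can change hands and the adversary can rebuild its position.
If each election, given any past, satisfies the hypotheses of the first part of Claim \ref{cl:lower}, then the environments can be chosen so that
\[
\Expect[S_t]\ge S_0\,(1+\alpha\eps/3000)^t .
\]
Without fee revenue, no such protocol can promise a capped or polynomially growing supply.
In this worst-case sense, the warning about deflation in \cite{chitra} extends to every way of counting stake in our model.

When $h>1-\theta$, however, the obstruction is very small.
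Under the budgeted ladder with $\eta=0$, any fee burn of a fraction $8\eps$ of the supply per election makes the supply nonincreasing.

\subsection{Inflationary Monetary Policy}
By Claim \ref{cl:upper}(c), the budgeted ladder always stays below the schedule $S_0(1+8\eps+6\eta)^t$.
For the randomized ladder, the ratio of $S_t$ to this schedule is a nonnegative supermartingale.
By Doob's maximal inequality, the probability that the ratio ever exceeds $1/\delta$ is at most $\delta$.
The reward $\eta$ can be arbitrarily small compared with $r$, because holders receive it in addition to their lending yield.

\subsection{Dormant Supply}\label{sec:dormant}
Many networks cannot guarantee that two thirds of the supply will respond.
By Claim \ref{cl:lower}, a cost of order $\alpha r$ is then unavoidable if participation can change abruptly.
If participation can only shrink slowly, the protocol can replace the supply by the amount of wealth that it has recently verified.

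\begin{claim}[Slowly shrinking participation]\label{cl:dormant}
Let $H_t$ be the compliant wealth in election $t$, and let $T_t$ be the compliant and adversarial wealth together.
In place of Assumption \ref{as:part}, suppose that $T_0>0$ is known and that, for known $\theta\le1/2$, $h\in(1-\theta,1]$ and $v\ge0$,
\[
H_t\ge h\,e^{-v(t-s)}\,T_s\qquad\text{for all }0\le s\le t .
\]
Define $m'$ and $\eps'$ by \eqref{eq:eps} with $\lambda/2$ in place of $\lambda$, and suppose that $m'\ge1$.
Then there is a deterministic sequence of voluntary elections, of at most $L$ rounds each, in which the adversary's weight is always below $\theta$ and
\[
\ln\frac{S_t}{S_0}\le\left(8\eps'+\frac{4\rho v}{\lambda}\right)t+\frac{4\rho}{\lambda}\ln\frac1{T_0}.
\]
\end{claim}

The lending rate is now multiplied by $v$, the rate of \emph{net} decline in participation.
Tokens may still change hands arbitrarily quickly.

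\section{Numerical Example}
Take $\theta=1/3$, $h=0.8$ and $\alpha=0.2$.
Let a round last one day and let $\rho=0.002$.
This is a simple annual rate of about $73\%$, close to the most aggressive lending yields plotted in the first figure of \cite{chitra}.
Ordinary staking must keep more than $2\alpha=40\%$ of the supply honestly staked, at a cost of about $29\%$ of the supply per year.
The table evaluates the bound of Claim \ref{cl:upper} with one election every $L$ days.
\begin{center}
\begin{tabular}{cccc}
Rounds $L$ & Ratio $g$ & Bound $8\eps$ per election & Bound per year\\\hline
$2$ & $91$ & $1.8\times10^{-4}$ & $3.2\times10^{-2}$\\
$4$ & $30$ & $5.7\times10^{-7}$ & $5.2\times10^{-5}$\\
$7$ & $15$ & $1.3\times10^{-9}$ & $6.8\times10^{-8}$\\
$34$ & $2.8$ & $4.4\times10^{-17}$ & $4.7\times10^{-16}$
\end{tabular}
\end{center}
Electing less often also helps the snapshot, but far less.
A weekly snapshot of the full supply costs about $10\%$ per year, more than a million times the bound for a weekly ladder.

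\section{Conclusions and Future Work}
We have determined how much inflation is needed to keep an adversary below the Byzantine threshold when tokens can be lent and recalled.
Above the participation level $1-\theta$, it is enough that holders \emph{could} stake when asked, and the cost of checking this is exponentially small in $1/r$.
At or below that level, a cost proportional to the lending rate is unavoidable in the worst case.

Stake also serves as collateral that can be slashed after an attack \cite{blr}, and the ladder does not provide this.
A network that wants a given amount on deposit at all times must still pay interest on that amount, but it can now choose the amount separately from its Sybil resistance.
Small rewards may also make it cheap to bribe holders to abstain, as in \cite{bribers}.
Natural next questions are to determine the least inflation in the presence of bribes, and to let holders choose between recallable loans and term loans that pay more.

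\appendix
\section*{Appendix}
\section{Notation}\label{app:notation}
\begin{itemize}
\item $a\vee b$ and $a\wedge b$ are the maximum and minimum of $a$ and $b$, and $e$ is Euler's number.
\item In $\Theta(\cdot)$ statements, $r\to0$ with $\alpha$, $h$ and $\theta$ fixed. The constants in $\Theta(r^L)$ also depend on $L$.
\item $y_{ij}$, $I_{ij}$ and $B_{ij}$ refer to a general election, while $d_j$, $f_j$ and $b_j$ refer to one unit of size in the ladder.
\item In the ladder, $\mathcal F_j$ is the history through the responses of round $j$, before the next coin is tossed, and $J$ is the first round with $C_J<\Gamma$.
\end{itemize}

\section{Proof of Claim 1}
If $m=0$, the snapshot gives the adversary weight at most $\alpha/(\alpha+h)<\theta$ and costs at most $r\le8\rho$.
From now on, let $m\ge1$.

\paragraph{The parameters.}
We have $\rho\le1/11$ and $\sum_{k\ge0}g^{-k}\le e/(e-1)<1.6$.
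The equation $d_{m+1}=1$ reads
\[
b_{m+1}\Big(1-\rho\sum_{k=0}^mg^{-k}\Big)=1+\eta .
\]
Hence $b_{m+1}\ge1$ and $b_1\ge g^{-m}\ge10\eta$.
It follows that $f_1/b_1\le\frac1{10}+\frac1{11}$ and that $f_j/b_j\le\frac1{10e}+\frac{1.6}{11}$ for $j\ge2$.
Both bounds are less than $1/5$, so
\begin{equation}\label{eq:sizes}
d_j\le b_j\le\tfrac54d_j,\qquad f_1\le\eta+\tfrac54\eps,\qquad f_{m+1}\le\eta+2\rho .
\end{equation}
Here we used $b_{m+1}\le5/4$ and $\eps=\rho g^{-m}$.
Since $\frac45g>1$, the deposits $d_j$ increase to $d_{m+1}=1$.
We also have $p_1\le3/5$ and $p<1/2$.

\paragraph{Part (a).}
With $f_0=\eta$, equation \eqref{eq:ladder} gives $f_j-f_{j-1}=\rho b_j=r(d_j+f_{j-1})$.
This is the recursion \eqref{eq:exposure} started from $\eta\ge0$.
Thus $f_j$ is at least the interest forgone per unit of size, and the ladder is voluntary.

Since $d_{m+1}=1$ and total wealth is at most $1$, we have $C_{m+1}\le1<\Gamma$ whenever round $m+1$ is played.
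Therefore $C_\tau<\Gamma$ always, and a compliant holder has weight $W_i/C_\tau>W_i/\Gamma$.
Under Assumption \ref{as:part}, the compliant weight exceeds $h/\Gamma=1-\theta$, so the error is zero.

\paragraph{Part (b).}
Introduce the convention $d_0=2f_1$, and define
\[
Z_j=p^{\,m+2-j}\,b_{m+1}=(1+\rho g)^{m+2-j}\,b_{j-1}\quad(2\le j\le m+1),\qquad Z_1=p_1Z_2 .
\]
Since $(1+\rho g)^m=(1+\lambda/m)^m\le\Gamma\le2$, equation \eqref{eq:sizes} gives
\begin{equation}\label{eq:Z}
Z_1\le3\Gamma f_1,\qquad Z_j\le3d_{j-1}\quad(1\le j\le m+1).
\end{equation}
The calling probabilities were chosen so that
\begin{equation}\label{eq:indiff}
p_jb_j=f_j+d_{j-1}\qquad(1\le j\le m+1).
\end{equation}
For $j=1$ this is the convention. For $j\ge2$, both sides equal $\rho b_j+b_{j-1}$.

\begin{lemma}\label{lem:key}
Let $c_1\ge c_2\ge\dots\ge0$ be a bounded process adapted to $(\mathcal F_j)$, with $c_{m+1}\le\kappa$ whenever round $m+1$ is played. On the event $J\le j\le\tau$,
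\[
\Expect\Big[c_\tau f_\tau-\sum_{j\le k<\tau}(c_k-c_{k+1})d_k\;\Big|\;\mathcal F_j\Big]\le\kappa Z_j-c_jd_{j-1}.
\]
\end{lemma}
\begin{proof}
We use backward induction.
For $j=m+1$, equation \eqref{eq:indiff} shows that the left side equals $c_{m+1}(Z_{m+1}-d_m)$, which is at most the right side.
For $J\le j\le m$, we have $C_j<\Gamma$, so the election continues with probability $p_j$.
If it continues, the induction hypothesis bounds the conditional expectation given $\mathcal F_{j+1}$ by
\[
-(c_j-c_{j+1})d_j+\kappa Z_{j+1}-c_{j+1}d_j=\kappa Z_{j+1}-c_jd_j .
\]
The left side is therefore at most
\[
(1-p_j)c_jf_j+p_j(\kappa Z_{j+1}-c_jd_j)=\kappa Z_j+c_j(f_j-p_jb_j)=\kappa Z_j-c_jd_{j-1}.\qedhere
\]
\end{proof}

Apply the lemma with $c=C$, $\kappa=1$ and $j=J$.
If $J=1$, then $\Expect[N\mid\mathcal F_1]\le Z_1\le3\Gamma f_1$.
If $J=k+1$ with $k\ge1$, then $C_k\ge\Gamma$, and the forfeits already collected include $(C_k-C_{k+1})d_k$. Hence
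\[
\Expect[N\mid\mathcal F_J]\le Z_{k+1}-C_kd_k\le\Gamma\big[(1+\rho g)^{1-k}b_k-d_k\big].
\]
For $k=1$, the bracket equals $f_1$. For $k\ge2$, it is at most
\[
\frac{b_k}{1+\rho g}-d_k=f_k-\frac{\rho b_k}{p}\le\eta+1.6\rho b_k-2\rho b_k\le f_1 .
\]
Combining the cases with \eqref{eq:sizes} gives
\begin{equation}\label{eq:EN}
\Expect[N]\le3\Gamma f_1\le6\eta+8\eps .
\end{equation}

\paragraph{Part (c).}
We prove a statement for any unit $u$: \emph{if the budgeted ladder stops before round $m+1$, or reaches it with $C_{m+1}\le u$, then $C_\tau<\Gamma u$ and $N\le3\Gamma f_1u$.}

Only the bound on $N$ in the second case needs proof.
The derivation of \eqref{eq:EN} used nothing about $(C_j)$ except that it is nonnegative, nonincreasing, and at most $1$ in round $m+1$.
Apply it to the fixed sequence $C_j/u$, and let $J$ be the first round with $C_J<\Gamma u$.
It shows that a convex combination of $N_J,\dots,N_{m+1}$, with positive weight on $N_{m+1}$, is at most $3\Gamma f_1u$.
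Each of $N_J,\dots,N_m$ exceeds this value, because the budgeted ladder did not stop.
Hence $N_{m+1}\le3\Gamma f_1u$.
For $u=1$, the condition $C_{m+1}\le u$ always holds, which proves (c). \qed

\section{Proof of Claim 2}
We first consider a voluntary election.
Let $q=1/\theta$ and $\Gamma=e^\lambda$, let $M$ be a large multiple of $q$, and put $w=\Gamma/M$.
Throughout the proof there are $M$ accounts, each running the program of a holder with wealth $w$ until it defaults.
Let $\omega$ denote the coins of the protocol and of these programs.
We write $B_{ij}$ for the exposure that an open account will have if it meets the call of round $j$. This is public once the call is published.
On histories that no environment can produce, we let the election stop.

\paragraph{Step 1: the protocol must call some capital.}
Fix $K\in(0,\alpha]$.
In the execution without defaults, let $\sigma$ be the first round $j$ such that
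\[
\sum_{k\le j}\sum_iB_{ik}\ge K,
\]
with $\sigma=\infty$ if the election stops first. Note that $\sigma$ depends only on $\omega$.

Divide the accounts into $q$ equal groups.
For each group, consider the environment in which the adversary has wealth $\alpha$ and operates that group, while the other accounts are compliant.
The compliant wealth is $(1-\theta)\Gamma=h$.
The adversary follows the program before round $\sigma$, which requires less than $K\le\alpha$, and then defaults.
When $\sigma=\infty$, these $q$ environments produce the same weights, and some group has weight at least $1/q=\theta$.
Each environment fails with probability at most $\theta/2$, so
\begin{equation}\label{eq:force}
\Prob[\sigma=\infty]\le q\theta/2=1/2 .
\end{equation}

If $\lambda\le0$, take $K=\alpha$.
All $M$ accounts can be compliant, because $h\le\Gamma\le1$.
In that environment, $N\ge\sum_iI_{i\tau}$, which is nonnegative and is at least $\rho K$ when $\sigma<\infty$.
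The cost is at least $\alpha\rho/2$, which proves the claim in this case.

From now on, let $\lambda>0$, and set
\[
\bar m=m\vee1,\qquad \Delta=\frac{\alpha\lambda}{\bar m},\qquad \pi=e^{-\lambda-\Delta},\qquad \Psi_0=\frac\rho\eps,\qquad K=\frac{\alpha}{8e^3\Psi_0}.
\]
Then $\Delta<\alpha$, $\Delta\le\lambda$, $\pi\ge1/4$ and $\Psi_0\ge e^m$.

\paragraph{Step 2: a default rule that leaves the protocol in deficit.}
Draw $U_1,\dots,U_M$ independently and uniformly from $(0,1)$, independently of $\omega$.
Account $i$ is compliant if $U_i\le\pi$, and otherwise it belongs to the adversary.
Let $a_i=2\sum_{k<\sigma}B_{ik}$, where the sum runs over the rounds that are played.
The $a_i$ depend only on $\omega$, and $\sum_ia_i\le2K$.

Set $s_{ij}=1$ for $j<\sigma$. For an account that is open at the start of round $j\ge\sigma$, define
\[
t_{ij}=\begin{cases}\rho B_{ij}/a_i,&j=\sigma,\\ \rho B_{ij}/B_{i,j-1},&j>\sigma,\end{cases}
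\qquad s_{ij}=\pi\vee\frac{s_{i,j-1}}{1+t_{ij}},
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$.
Account $i$ defaults in the first round with $s_{ij}<U_i$.
Compliant accounts never default, since $s_{ij}\ge\pi$.
We call this the \emph{ideal execution}, because we have not yet checked that the wealth it uses exists.

Let $X_{ij}=I_{ij}$ if account $i$ is open after round $j$, and let $X_{ij}=-y_{i,k-1}$ if it defaulted in a round $k\le j$.
Because the election is voluntary, its net payment to account $i$ is at least $X_{i\tau}$.

Condition on $\omega$ and on the pattern of defaults before round $j$.
This determines whether round $j$ is played and what its calls are.
It restricts $(U_1,\dots,U_M)$ to a product of intervals, and for an open account it leaves $U_i$ uniform on $(0,s_{i,j-1}]$.
Such an account meets the call with probability $z=s_{ij}/s_{i,j-1}\ge1/(1+t_{ij})$.
Its value of $X$ rises by $\rho B_{ij}$ if it meets the call and falls by $B_{i,j-1}$ otherwise.
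The conditional expected increment is therefore
\begin{equation}\label{eq:drift}
z\rho B_{ij}-(1-z)B_{i,j-1}.
\end{equation}
The second term vanishes if $B_{i,j-1}=0$.
Otherwise, for $j\ge\sigma$, the value $t_{ij}$ is finite and $1-z\le zt_{ij}$.
This gives three cases.
\begin{itemize}
\item For $j<\sigma$, we have $z=1$, and \eqref{eq:drift} equals $\rho B_{ij}$.
\item For $j=\sigma$, we have $a_i\ge2B_{i,\sigma-1}$ and $z\ge\pi$, so \eqref{eq:drift} is at least $\pi\rho B_{i\sigma}/2$.
\item For $j>\sigma$, \eqref{eq:drift} is nonnegative.
\end{itemize}
Summing over accounts and over the at most $L$ rounds, and using \eqref{eq:force}, we obtain
\begin{equation}\label{eq:ideal}
\Expect\Big[\sum_iX_{i\tau}\Big]\ge\frac{\pi\rho K}{2}\,\Prob[\sigma<\infty]\ge\frac{\rho K}{16}.
\end{equation}

\paragraph{Step 3: the adversary's accounts default before they become expensive.}
Define
\[
\Psi(\ell)=\max_{0\le k\le L-1}\left(\frac{\ell}{k\rho}\right)^k,
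\]
where the term for $k=0$ is $1$, and put $\ell_i=\ln(1/U_i)$.
We show that if $U_i>\pi$, then every deposit that account $i$ makes is at most
\begin{equation}\label{eq:dep}
a_i\,\Psi(\ell_i)/U_i .
\end{equation}
Before round $\sigma$, this follows from the definition of $a_i$.
Suppose that the account meets the call in a round $j\ge\sigma$ with $B_{ij}>0$, and put $k=j-\sigma+1$.
Then $s_{ij}\ge U_i>\pi$, so the floor $\pi$ has not been reached and
\[
\prod_{l=\sigma}^j(1+t_{il})\le1/U_i .
\]
In particular, every $t_{il}$ is finite.
Working backward from $B_{ij}>0$, all the denominators are positive, including $a_i$.
Hence $\sigma\ge2$ and $k\le L-1$.
Since $t/(1+t)\le\ln(1+t)$, the $k$ numbers $t_{il}/(1+t_{il})$ sum to at most $\ell_i$.
The inequality of arithmetic and geometric means now gives
\[
\frac{\rho^kB_{ij}}{a_i}=\prod_{l=\sigma}^jt_{il}\le\frac1{U_i}\left(\frac{\ell_i}{k}\right)^k .
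\]
As $y_{ij}\le B_{ij}$, this proves \eqref{eq:dep}.

Next, we show that
\begin{equation}\label{eq:Psi}
\Psi(\ell)\le e^2\,\Psi_0\,e^{m(\ell-\lambda)/\lambda}\qquad(0<\ell\le2\lambda).
\end{equation}
This is clear if $L=1$, since then $\Psi=1$.
For any $x\ge e$, concavity of the logarithm gives
\[
k\ln\frac{\ell}{k\rho}\le k(\ln x-1)+\frac{\ell}{\rho x}.
\]
If $m=L-1\ge1$, take $x=\lambda/(m\rho)$ and use $k\le m$ to obtain $\ln\Psi(\ell)\le\ln\Psi_0+m(\ell-\lambda)/\lambda$.
Otherwise $m=\lfloor\lambda/(e\rho)\rfloor$, and taking $x=e$ gives
\[
\ln\Psi(\ell)\le\frac{(m+1)\ell}{\lambda}\le2+m+\frac{m(\ell-\lambda)}\lambda .
\]
Since $\Psi_0\ge e^m$, this proves \eqref{eq:Psi}.
Integrating it, and using $m\Delta/\lambda\le1$ when $m\ge1$ and $\lambda+\Delta\le e\lambda$ when $m=0$, we get
\begin{equation}\label{eq:int}
\int_\pi^1\Psi\big(\ln(1/U)\big)\frac{dU}{U}=\int_0^{\lambda+\Delta}\Psi(\ell)\,d\ell\le\frac{e^3\Psi_0\lambda}{\bar m}.
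\end{equation}

\paragraph{Step 4: the ideal execution is feasible with high probability.}
Let $Y_i=0$ if $U_i\le\pi$, and otherwise let $Y_i$ be the minimum of $w$ and \eqref{eq:dep}.
The adversary's deposits, including forfeited ones, never total more than $\sum_iY_i$.
Given $\omega$, the $Y_i$ are independent and lie in $[0,w]$.
Their sum has conditional variance at most $\Gamma^2/M$ and, by \eqref{eq:int}, conditional mean at most
\[
2K\cdot\frac{e^3\Psi_0\lambda}{\bar m}=\frac\Delta4 .
\]
The compliant wealth $H=w\,|\{i:U_i\le\pi\}|$ has variance at most $\Gamma^2/M$ and mean $\Gamma\pi=e^{-\Delta}$.
Moreover,
\[
h\le1-\alpha<e^{-\Delta}<1-\Delta/2 .
\]
By Chebyshev's inequality, with probability tending to one as $M\to\infty$,
\begin{equation}\label{eq:good}
h\le H\le1-\Delta/2\qquad\text{and}\qquad\sum_iY_i\le\Delta/2 .
\end{equation}

For each value of $(U_1,\dots,U_M)$ that satisfies the first condition, define an environment as follows.
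The accounts with $U_i\le\pi$ are compliant.
The adversary has wealth $\Delta/2\le\alpha$ and follows Step 2 for as long as it can afford to, after which it defaults on every account.
For all other values, use any fixed environment.

On the event \eqref{eq:good}, the real and ideal executions coincide, so $N\ge\sum_iX_{i\tau}$.
In every case, $N\ge-1$ and $\big|\sum_iX_{i\tau}\big|\le\Gamma(1+r)^L$.
Averaging over these environments, letting $M\to\infty$, and using \eqref{eq:ideal}, we find that the cost is at least
\[
\frac{\rho K}{16}=\frac{\alpha\eps}{128e^3}>\frac{\alpha\eps}{3000}.
\]

\paragraph{Elections that are voluntary on average.}
Put $\rho'=\rho/4$, and use $\rho'$ in the definitions of $m$, $\eps$, $\Psi_0$, $\Psi$ and $t_{ij}$. The exposures are unchanged.
In every environment, $\Expect[N]$ is at least the expectation of the compliant holders' forgone interest minus the forfeits.
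This settles the case $\lambda\le0$ as before.

For $\lambda>0$, redefine $X_{ij}$ to be zero for the adversary's open accounts, so that $\sum_iX_{i\tau}$ is exactly this difference.
An open account is compliant with conditional probability $\pi/s_{i,j-1}\ge1/4$, and a default lowers its value of $X$ by at most $B_{i,j-1}$.
Its expected increment is thus at least $\rho'B_{ij}-(1-z)B_{i,j-1}$, which is at least \eqref{eq:drift} with $\rho'$ in place of $\rho$.
Steps 2--4 now apply with $\rho'$, and with this bounded difference in place of $N$. \qed

\section{Proof of Claim 3}
For any strategy of the holder, let $c_j$ be the total size of its accounts that meet the call of round $j$.
This process is adapted and nonincreasing, and $c_{m+1}\le W$ because $d_{m+1}=1$.
Since the holder is a price taker, we can compare strategies using the same $J$ and $\tau$.

A unit of size that survives until the election stops in round $j$ has a net present value $R_j$.
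It satisfies $0\le R_j\le f_j$, because $0\le\gamma\le r$ and the ladder is voluntary.
A unit that defaults in round $k+1$ loses a present value $Q_k\ge(1+r)^{-m}d_k$.
Since $mr\le1.1\lambda/e<\ln(4/3)$, we have $Q_k\ge\frac34d_k$.
The present value of the holder's wealth is $W+\Pi(c)$, where
\[
\Pi(c)=c_\tau R_\tau-\sum_{1\le k<\tau}(c_k-c_{k+1})Q_k .
\]
Compliance gives $W+WR_\tau$.

Write $c=(c\wedge W)+x$, where $x=(c-W)\vee0$.
Both parts are nonincreasing, and $x_{m+1}=0$.
The map $\Pi$ is linear and $\Pi(c\wedge W)\le WR_\tau$, so
\begin{equation}\label{eq:split}
\Pi(c)\le WR_\tau+G-\tfrac34D,\qquad G=x_\tau f_\tau,\qquad D=\sum_{J\le k<\tau}(x_k-x_{k+1})d_k .
\end{equation}
Lemma \ref{lem:key}, applied to $x$ with $\kappa=0$, gives
\[
\Expect[D-G\mid\mathcal F_J]\ge x_Jd_{J-1}.
\]
Applied to the constant sequence $1$ with $\kappa=1$, and combined with \eqref{eq:Z}, it gives $\Expect[f_\tau\mid\mathcal F_J]\le2d_{J-1}$.
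Since $G\le x_Jf_\tau$, we conclude that $\Expect[G]\le2\,\Expect[D-G]$, that is, $\Expect[G]\le\frac23\Expect[D]$.

Put $\mu=\phi'((1+\eta+2\rho)W)$.
By \eqref{eq:sizes} and the hypothesis on $\phi$, we have $\mu\le\phi'(W+WR_\tau)\le\frac98\mu$.
Monotonicity, concavity and \eqref{eq:split} now give
\[
\Expect\big[\phi(W+\Pi(c))\big]-\Expect\big[\phi(W+WR_\tau)\big]
\le\Expect\Big[\phi'(W+WR_\tau)\big(G-\tfrac34D\big)\Big]
\le\mu\Big(\tfrac98\Expect[G]-\tfrac34\Expect[D]\Big)\le0 .
\]
Thus no strategy does better than compliance. \qed

\section{Proof of Claim 4}
Let $\Gamma'=e^{\lambda/2}$.
The protocol maintains a number $A_t$, starting from $A_0=T_0$.
In election $t\ge1$, it runs the budgeted ladder with parameters $\lambda/2$, $m'$ and $\eta=0$, and with unit
\[
u_t=\Gamma'e^{-v}A_{t-1}.
\]
Call the election \emph{exceptional} if it reaches round $m'+1$ with $C_{m'+1}>u_t$.
In that case set $A_t=C_{m'+1}$, which is at most $T_t$.
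Otherwise set $A_t=e^{-v}A_{t-1}$.
Each election is voluntary, as in Claim \ref{cl:upper}(a).

By induction, $A_{t-1}\le e^{-v(t-1-s)}T_s$ for some $s\le t-1$.
Hence $A_{t-1}\le1$ and
\[
H_t\ge h\,e^{-v}A_{t-1}=(1-\theta)\,\Gamma'u_t .
\]
In an election that is not exceptional, the statement proved for Claim \ref{cl:upper}(c) gives $C_\tau<\Gamma'u_t$, so the compliant weight exceeds $1-\theta$.
Together with \eqref{eq:sizes}, it also gives
\[
N\le3\Gamma'f_1u_t\le3e^{\lambda}\cdot\tfrac54\eps'\le8\eps' .
\]
In an exceptional election, the compliant weight is at least $H_t/T_t\ge h>1-\theta$, and $N\le f_{m'+1}\le2\rho$.

Suppose that $k$ of the first $t$ elections are exceptional.
Each of them multiplies $A$ by more than $\Gamma'e^{-v}$, and each other election multiplies it by $e^{-v}$.
Therefore $1\ge A_t\ge T_0\,e^{k\lambda/2-vt}$, which gives
\[
k\le\frac2\lambda\Big(vt+\ln\frac1{T_0}\Big).
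\]
Since $\ln(1+N)\le N$, we obtain $\ln(S_t/S_0)\le8\eps't+2\rho k$, and the claim follows. \qed

\end{document}
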